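# Makespan Minimization in Split Learning: NEXP-Completeness with Ten Client Types and Binary Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split learning, helpers run the middle layers of a neural network on behalf of clients, and the training time depends on how this work is assigned and ordered. Ganian, Mc Inerney, and Tsigkari [INFOCOM 2026] showed that minimizing this time is hard in several senses. Their instances need unboundedly many different clients, whereas device fleets often consist of many copies of a few. We study the problem with a bounded number of client types.

If the number of clients of each type is written in binary, then the problem is NEXP-complete already for one helper and ten types. It is therefore unconditionally outside NP. The same holds for the two-machine flow shop with minimum time lags. If the clients are listed one by one, then, for every fixed bound of at least ten on the number of types, the problem is solvable in polynomial time if and only if E = NE. This holds both for one helper and for arbitrarily many helpers with memory capacities. On the positive side, with preemption allowed as in the original model, any fixed number of types admits an approximation scheme that is polynomial in the number of clients and respects the memory capacities exactly.

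## I. Introduction

Split Learning (SL) [2] lets a weak device, called a *client*, help train a neural network that it could not train alone. The network is cut into three parts. The client keeps the outer two, and a stronger machine, called a *helper*, runs the middle one. Processing a batch thus consists of five tasks, T1 to T5, which alternate between the client and the helper. A helper serves many clients, and it can work for one of them while another is busy locally. The training time (*makespan*) depends on which helper serves each client and on the order in which the helpers work.

Building on [3], Ganian, Mc Inerney, and Tsigkari [1] studied this problem under the name SL-Makespan, along with a version with client-dependent memory demands called GenSL-Makespan. They showed that the former is strongly NP-hard even with one helper, and gave a 5-approximation algorithm for it. They also showed that the latter has no polynomial-time approximation algorithm at all unless P = NP.

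Each of these lower bounds uses a growing number of different clients. Deployed systems tend to be more repetitive. The experiments in [1], for example, draw their clients from four hardware models. If cut layers and link speeds also come from a short list, then the clients fall into a small number $\tau$ of *types*.

A bound on $\tau$ removes every obstacle found in [1]. The assignment of clients to helpers yields to dynamic programming. The hard single-helper case becomes a matching problem that is solvable in randomized polynomial time (see the end of Section III). Scheduling on identical machines, the source of two of the reductions, can even be solved in polynomial time when the multiplicities are in binary [5]. One would therefore expect exact optimization of SL to be tractable with few types. We show that this expectation is wrong for binary multiplicities, and identify exactly the assumption under which it is wrong for explicitly listed clients.

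### A. Our Contributions

An instance with few types can be written in two ways. The *standard* encoding of [1] lists the clients individually. The *compact* encoding lists each type once, with its multiplicity in binary.

Our **first main contribution** is that compactly encoded SL-Makespan is NEXP-complete (Theorem 1). This holds with one helper, ten client types, no binding memory constraint, T1s and T5s of length zero, and equal lengths for the T2 and T4 of each client. Since NP ≠ NEXP, it follows without any hypothesis that the compact problem has no polynomial-time algorithm and is not in NP. In particular, it cannot be translated into an integer linear program in polynomial time. The proof works with and without preemption. It also applies to a classical problem, the two-machine flow shop with minimum time lags.

The hardness comes from T3, which ties the position of a client's T2 to that of its T4. We use this to make the helper solve a bin packing problem in which the bins must remain exactly full after every item moves by a prescribed number of bins. A direct simulation of a Turing machine by such a packing would spend new types on every transition. We instead store the transition table in the item sizes, and force the item counts in consecutive bins to follow a linear recurrence that reads it out. This is why ten types suffice for every machine.

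Our **second main contribution** concerns the standard encoding. For every fixed bound $\tau\ge 10$, both SL-Makespan and GenSL-Makespan are solvable in polynomial time *if and only if* E = NE (Theorem 2). The assumption E ≠ NE, the exponential-time analogue of P ≠ NP, is thus both sufficient and necessary for the lower bound. Under it, neither problem is in XP parameterized by the number of types and helpers together, and the single-helper problem with ten types is NP-intermediate (Theorem 3).

Finally, we show that few types do help with approximation. For every fixed $\tau$, GenSL-Makespan in the standard encoding has a polynomial-time approximation scheme (PTAS) that never exceeds a memory capacity (Theorem 4). The scheme uses preemption, which the model of [1] permits. For $\tau\geq 10$, it cannot be made fully polynomial unless E = NE.

### B. Related Work

With unboundedly many types, SL-Makespan contains scheduling on unrelated machines [1]. It therefore inherits the recent $(2-\varepsilon)$-inapproximability of that problem under Almost-ETH [6]. The single-helper hardness in [1] is due to Yu, Hoogeveen, and Lenstra [4]. From their work we borrow the idea of choosing the delays so that an averaging argument leaves no slack. The parameterized complexity of scheduling with delays is studied in [11], [12], for parameters other than ours.

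The compact encoding is the subject of high-multiplicity scheduling [7]–[9]. Even membership in NP is not automatic there, since a schedule can be exponentially longer than the input [8]. The closest hardness result we know is due to Koutecký and Zink [10]. They prove that compactly encoded makespan minimization on arbitrarily many related machines is NP-hard with six job types. That problem lies in NP, and it is polynomial for a fixed number of types in the standard encoding. We are not aware of an earlier NEXP-hardness result for a machine scheduling problem with a constant number of job types.

Outside scheduling, NEXP-completeness is known for periodically specified problems [13]. It is also known for tiling a square with a fixed tile set when the side length is the only input [14], and Lemma 4 is a variant of that result. Encoding adjacency by differences of integers, as in Lemma 5, appears in hardness proofs for circulant graphs [15]. The link between E = NE and sparse sets in NP goes back to [16], [17]. Our use of the Frank–Tardos theorem follows [18], and rounding times to a grid is a standard tool for approximation schemes, e.g., [19]. The main new ingredient is Lemma 3.

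## II. Problem Formulations

### A. The Model and Client Types

We use the model of [1]. There are $J$ clients and $I$ helpers, joined by a bipartite graph $G$. Client $j$ has a memory demand $d_j$, and helper $i$ has a memory capacity $M_i$. An assignment is *feasible* if it sends each client to an adjacent helper and the total demand at each helper is within its capacity.

Time is divided into unit slots, and all data are non-negative integers. A client $j$ assigned to helper $i$ goes through the following tasks.

- **T1** runs at the client and ends at time $r_j$.
- **T2** then needs $p_{ij}$ slots of helper $i$.
- **T3** runs at the client for $\ell_j$ slots once T2 is complete.
- **T4** then needs $p'_{ij}$ slots of helper $i$.
- **T5** runs at the client for $r'_j$ slots once T4 is complete.

A helper works on at most one task per slot, and it may preempt tasks. The makespan is the time at which the last T5 ends.

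> **GenSL-Makespan**
>
> **Input:** The graph, memory data, and times above, and a positive integer $k$.
>
> **Question:** Does some feasible assignment have a schedule of makespan at most $k$?

SL-Makespan is the special case where every $d_j$ equals 1. We use the same names for the optimization versions.

Two clients have the same *type* if they have the same neighbors, memory demand, and times. The number of types is $\tau$. In both encodings the helpers are listed individually, and numbers are in binary unless stated otherwise. We write $|\iota|$ for the encoding length of an instance $\iota$, and assume that $J\ge2$.

An instance of SL-Makespan is *basic* if it has a single helper, which is adjacent to all clients and has $M_1=J$, and every client satisfies
$$r_j=r'_j=0,\qquad p_{1j}=p'_{1j}=:p_j\ge 1 .$$
If the T2s of a basic instance run on one machine and its T4s on another, then we obtain an instance of the two-machine flow shop with minimum time lags, $F2\mid\ell_j\mid C_{\max}$. The two machines may process the jobs in different orders.

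Recall that E and NE are the classes of languages decidable in deterministic and nondeterministic time $2^{O(|x|)}$ on input $x$. The class NEXP allows nondeterministic time $2^{|x|^{O(1)}}$. By padding, every language in NEXP reduces in polynomial time to one in NE, and P = NP implies E = NE. By the nondeterministic time hierarchy theorem, NP ≠ NEXP [21].

### B. Certificates for a Schedule

Fix a helper, its clients, and a bound $k$. Choose an integer *checkpoint* $t_j$ for each client. Give its T2 the window $[r_j,t_j]$ and its T4 the window $[t_j+\ell_j,\,k-r'_j]$. Write $\mathrm{left}(o)$ and $\mathrm{right}(o)$ for the endpoints of the window of a task $o$, and $\mathrm{len}(A)$ for the total length of a set $A$ of helper tasks.

The checkpoints are *valid for $k$* if every non-empty set $A$ of helper tasks contains tasks $o$ and $o'$, possibly equal, with
$$\mathrm{right}(o')-\mathrm{left}(o)\ \ge\ \mathrm{len}(A).\tag{1}$$

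**Lemma 1.** *The clients can be scheduled with makespan at most $k$ if and only if there are checkpoints valid for $k$. Given checkpoints, one can test their validity and find such a schedule in time polynomial in the standard encoding.*

*Proof.* By Horn's theorem [20], condition (1) is necessary and sufficient for the tasks to fit preemptively into their windows. The earliest-deadline-first rule then finds such a schedule, preempting only at integer times. Any schedule that respects the windows is a legal SL schedule of makespan at most $k$. Conversely, a schedule of makespan at most $k$ respects the windows obtained by taking $t_j$ to be the completion time of the T2 of $j$. ∎

### C. Two Auxiliary Problems

Our reduction passes through the following two problems, whose inputs are in binary.

> **Shift-Pack**
>
> **Input:** Positive integers $n$ and $g$, and item types $t$, each with a size $s_t\in\{1,\dots,g\}$, an integer shift $m_t$ with $|m_t|<n$, and a multiplicity $n_t$. These satisfy $\sum_t n_ts_t=ng$ and $\sum_t n_ts_tm_t=0$.
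>
> **Question:** Can the items be placed in bins $0,\dots,n-1$ so that each of these bins has load exactly $g$, both before and after every item of type $t$ moves from its bin $a$ to bin $a+m_t$?

The second problem depends on two fixed, finite, non-empty sets $D_0$ and $D_1$ of positive integers.

> **Dist-Avoid$(D_0,D_1)$**
>
> **Input:** Positive integers $N$, $K$, and $U$ with $N>\max D_0+\max D_1$ and $U\ge 2K$.
>
> **Question:** Is there a set $Z\subseteq\{0,\dots,U\}$ of size $K$ in which no two elements differ by a number in $D:=D_0\cup\{N-d,\,N+d: d\in D_1\}$?

## III. SL-Makespan: Hardness with Ten Client Types

In this section, we work backwards from schedules to Turing machines. The first step spends two client types on dividing the helper's time into bins.

**Lemma 2.** *An instance of Shift-Pack with $\tau'$ item types can be transformed in polynomial time into an equivalent compactly encoded basic instance with at most $\tau'+2$ client types, all of whose numbers are $O(n^2g^2)$. The answer does not change if preemption is forbidden, or if the T2s and T4s run on separate machines.*

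*Proof.* Let $F=3ng^2$, $\Pi=2F+g$, $P=n\Pi$, and $k=2P$. We specify a client by its length $p_j$ and a *displacement* $\delta_j$, and set $\ell_j=P+\delta_j-p_j$. The clients are:

- $n$ *frame clients* with $p_j=F$ and $\delta_j=F+g$;
- $n$ *frame clients* with $p_j=F$ and $\delta_j=-(F+g)$;
- for each item of size $s$ and shift $m$, an *item client* with $p_j=s$ and $\delta_j=m\Pi-g$.

All the $\ell_j$ are non-negative, since $|m|<n$ and $s\le g$. Moreover,
$$\sum_j p_j=P,\qquad \sum_j p_j\delta_j=-ng^2 .$$

Call a schedule *normal* if it is non-preemptive, its T2s fill $[0,P]$, and its T4s fill $[P,2P]$. Any schedule of makespan at most $2P$ can be made normal. Run the T2s consecutively from time 0, in the order of their completion times. None of them ends later than before. Run the T4s consecutively in the order of their start times, finishing at time $2P$. None of them starts earlier than before. This argument applies to every variant in the statement, so it suffices to consider normal schedules.

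In a normal schedule, let the T2 of client $j$ start at $a_j$ and its T4 at $P+b_j$. The delay of $j$ is respected if and only if
$$b_j-a_j\ge\delta_j.\tag{2}$$

First, suppose that the Shift-Pack instance has a solution. For each $q\in\{0,\dots,n-1\}$, give one frame client of the first kind $(a_j,b_j)=(q\Pi,\ q\Pi+F+g)$, and give one of the second kind the reversed pair. In each half of the schedule, measured from the start of that half, this leaves the gaps
$$[q\Pi+F,\ q\Pi+F+g],\qquad q=0,\dots,n-1.\tag{3}$$
Fill gap $q$ of the first half with the T2s of the items that start in bin $q$. Fill gap $q$ of the second half with the T4s of the items that end in bin $q$. In any order within the gaps, an item of shift $m$ has $b_j-a_j\ge m\Pi-g$, so (2) holds.

For the reverse direction, take a normal schedule satisfying (2). The sums $\sum_jp_j(a_j+p_j/2)$ and $\sum_jp_j(b_j+p_j/2)$ both equal $P^2/2$. Hence,
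$$\sum_j p_j\,(b_j-a_j-\delta_j)=ng^2<F .$$
Each bracket is a non-negative integer, so (2) is tight for every frame client.

Rank the frame tasks in each half from $0$ to $2n-1$ by start time. The task of rank $i$ starts at offset $iF+\alpha_i$ in the first half and $iF+\beta_i$ in the second. Here $\alpha_i$ and $\beta_i$ are the total lengths of the preceding item tasks in that half. Both sequences are non-decreasing and lie in $[0,ng]$.

A frame client with ranks $i$ and $i'$ in the two halves satisfies
$$(i'-i)F+\beta_{i'}-\alpha_i=\pm(F+g).$$
Since $ng+g<F$, this gives $i'-i=\pm1$ and $\beta_{i'}-\alpha_i=\pm g$, with the same sign. A permutation that changes every rank by exactly one must exchange 0 with 1, then 2 with 3, and so on. Thus,
$$\beta_{2q+1}=\alpha_{2q}+g,\qquad \alpha_{2q+1}=\beta_{2q}+g .$$
The non-decreasing sequences $\min\{\alpha_i,\beta_i\}$ and $\max\{\alpha_i,\beta_i\}$ therefore both grow by $g$ at each of the $n$ steps from $2q$ to $2q+1$. As they stay within $[0,ng]$, we get $\alpha_{2q}=\beta_{2q}=qg$ and $\alpha_{2q+1}=\beta_{2q+1}=(q+1)g$. In other words, the item tasks fill exactly the gaps (3).

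Suppose that an item client $j$ of shift $m_j$ uses gap $q_j$ in the first half and gap $q'_j$ in the second. By (2), we have $(q'_j-q_j)\Pi+g\ge m_j\Pi-g$. Since $2g<\Pi$, it follows that $q'_j-q_j\ge m_j$. Every gap has load $g$, so, summing over item clients, $\sum_j p_j(q'_j-q_j)=0=\sum_jp_jm_j$. Hence $q'_j-q_j=m_j$ for every item, and the $q_j$ solve the Shift-Pack instance. ∎

The next lemma is the core of the reduction. It expresses any fixed list of forbidden distances with only eight item types.

**Lemma 3.** *Fix $D_0$ and $D_1$. An instance $(N,K,U)$ of Dist-Avoid$(D_0,D_1)$ can be transformed in polynomial time into an equivalent instance of Shift-Pack with eight item types, all of whose numbers are polynomially bounded in $N+U$.*

*Proof.* We work with Laurent polynomials in $X$ with integer coefficients. We write $f[a]$ for the coefficient of $X^a$ in $f$, so $f(1)=\sum_a f[a]$. Inequalities between polynomials are coefficientwise. Let
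$$R=\max D,\qquad n=U+2R+1,\qquad \mathbf 1=\sum_{a=0}^{n-1}X^a,\qquad u_d=X^d+X^{-d}.$$

*Step 1: One inequality expresses all the forbidden distances.* Let $\eta=2|D|$ and $\Phi=\eta+\sum_{d\in D}u_d$. Note that $\Phi(1)=2\eta$. We claim that $(N,K,U)$ is a yes-instance if and only if some $z$ satisfies
$$z\ge0,\qquad z(1)=K,\qquad \Phi z\le\eta\mathbf 1.\tag{4}$$
Indeed, $(\Phi z)[a]=\eta z[a]+\sum_{d\in D}(z[a-d]+z[a+d])$. Given a solution $Z$, let $z=\sum_{a\in Z}X^{a+R}$. Then $(\Phi z)[a]$ equals $\eta$ if $z[a]=1$, is at most $\eta$ if $z[a]=0$, and vanishes unless $0\le a<n$.

Conversely, let $z$ satisfy (4), and suppose that $z[a]\ge1$. The inequality at $a$ forces $z[a]=1$ and $z[a\pm d]=0$ for all $d\in D$. The inequalities at $a\pm R$ force $R\le a\le U+R$. So the support of $z$, translated by $-R$, is a solution.

*Step 2: Reducing $\Phi$ to two integers.* Let $\rho=\eta+3$. Define an increasing sequence by $h_0=0$, $h_1=1$, and $h_{i+1}=\rho h_i-h_{i-1}$. For $d\ge1$, put
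$$\psi_d=\sum_{|i|<d}h_{d-|i|}X^i,\qquad c_d=\rho h_d-2h_{d-1}.$$
In $(u_1-\rho)\psi_d$, the coefficients of $X^{\pm d}$ are 1 and the constant term is $-c_d$. All other coefficients vanish by the recurrence. Thus $u_d=(u_1-\rho)\psi_d+c_d$.

The distances listed in the definition of $D$ are distinct, and $u_{N-d}+u_{N+d}=u_Nu_d$. It follows that
$$\Phi=(u_1-\rho)\Psi+c+c'u_N,\tag{5}$$
where
$$\Psi=\sum_{d\in D_0}\psi_d+u_N\sum_{d\in D_1}\psi_d,\qquad c=\eta+\sum_{d\in D_0}c_d,\qquad c'=\sum_{d\in D_1}c_d .$$
We have $\Psi\ge0$, and all its exponents lie strictly between $-R$ and $R$. The numbers $\eta$, $\rho$, $c$, $c'$, and $\Psi(1)$ depend only on $D_0$ and $D_1$.

*Step 3: The items.* Let $K'=\Psi(1)K$ and $\nu=5K'+5K$. Put
$$\kappa_1=\rho+2,\qquad\kappa_2=-\rho-1,\qquad\kappa_3=2c'-c,\qquad\kappa_4=c-c',$$
and let $\kappa=\max_i|\kappa_i|$. Further, put
$$W=4\kappa\nu+\eta n+1,\qquad \omega_i=W^i+\kappa_i\quad(1\le i\le 4),$$
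$$\lambda=3K'+4K'W+3KW^2+4KW^3 .$$
Then $\omega_i>0$ and $\lambda<W^4$. The instance has $n$ bins, capacity $g=W^5+\eta$, and the following items.

| Type | Shift | Size | Multiplicity |
|---|---|---|---|
| $A_1$ | $2$ | $\omega_1$ | $K'$ |
| $B_1$ | $1$ | $\omega_2$ | $2K'$ |
| $C_1$ | $-1$ | $\omega_1+\omega_2$ | $2K'$ |
| $A_N$ | $2N$ | $\omega_3$ | $K$ |
| $B_N$ | $N$ | $\omega_4$ | $2K$ |
| $C_N$ | $-N$ | $\omega_3+\omega_4$ | $2K$ |
| small filler | $0$ | $1$ | $\eta(n-2K)$ |
| large filler | $0$ | $W$ | $nW^4-\lambda$ |

We call the $\nu$ items of the first six types *moving*. Since $W=O(n)$, all numbers are $O(n^5)$.

Describe a placement by polynomials $x_t\ge0$ with $x_t(1)=n_t$, where $x_t[a]$ counts the items of type $t$ that start in bin $a$. The placement is a solution exactly when
$$\sum_t s_tx_t\;=\;g\mathbf 1\;=\;\sum_t s_tX^{m_t}x_t.\tag{6}$$

Let $y,z\ge0$ satisfy $y(1)=K'$ and $z(1)=K$. We say that the moving items *follow* $(y,z)$ if, for both $(m,f)=(1,y)$ and $(m,f)=(N,z)$,
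$$x_{A_m}=X^{-m}f,\qquad x_{B_m}=(X^{-m}+1)f,\qquad x_{C_m}=(1+X^m)f.\tag{7}$$
In that case,
$$x_{A_m}+x_{C_m}=(1+u_m)f=X^{2m}x_{A_m}+X^{-m}x_{C_m},$$
$$x_{B_m}+x_{C_m}=(2+u_m)f=X^{m}x_{B_m}+X^{-m}x_{C_m}.$$
So the moving items create the same loads before and after they move. By the choice of the $\kappa_i$, these loads are $W\Lambda+\Theta$, where
$$\Lambda=(1+u_1)y+W(2+u_1)y+W^2(1+u_N)z+W^3(2+u_N)z,$$
$$\Theta=(u_1-\rho)y+(c+c'u_N)z .$$
Using (5), we can rewrite the latter as
$$\Theta=(u_1-\rho)(y-\Psi z)+\Phi z.\tag{8}$$

We have $\Lambda(1)=\lambda$, and (8) gives $\Theta(1)=2\eta K$. Adding the fillers, the total size of all items is $nW^5+\eta n=ng$. The table also shows that $\sum_tn_ts_tm_t=0$, that every size is at most $g$, and that $|m_t|\le 2N<n$. Hence we have built a legal instance of Shift-Pack.

*Step 4: From (4) to a packing.* Let $z$ satisfy (4), put $y=\Psi z$, and let the moving items follow $(y,z)$. Then $\Theta=\Phi z$ by (8). The exponents of $z$ lie in $[R,U+R]$, so those of $y$ lie in $[1,n-2]$ and those of $\Lambda$ lie in $[0,n-1]$. As $\Lambda\ge0$ and $\Lambda(1)<W^4$, we get $\Lambda\le W^4\mathbf 1$.

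Place the small fillers according to $\eta\mathbf 1-\Phi z$ and the large ones according to $W^4\mathbf 1-\Lambda$. Both polynomials are non-negative and have the required coefficient sums, and (6) holds.

*Step 5: From a packing to (4).* Take a solution of (6). For $m=1$, denote the polynomials
$$(X^{2m}-1)x_{A_m}+(X^{-m}-1)x_{C_m}\quad\text{and}\quad (X^{m}-1)x_{B_m}+(X^{-m}-1)x_{C_m}$$
by $\Gamma_1$ and $\Gamma_2$. For $m=N$, denote them by $\Gamma_3$ and $\Gamma_4$. Each of their coefficients is a difference of two counts of moving items, so it has absolute value at most $\nu$.

Subtracting the outer sides of (6) gives $\sum_{i=1}^4\omega_i\Gamma_i=0$. With $\Gamma_0=\sum_{i=1}^4\kappa_i\Gamma_i$, this reads $\sum_{i=0}^4W^i\Gamma_i=0$. All coefficients of $\Gamma_0,\dots,\Gamma_4$ are smaller than $W$ in absolute value. Repeatedly reducing modulo $W$ and dividing by $W$ shows that every $\Gamma_i$ is zero.

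Cancelling the factor $X^m-1$ now yields
$$(X^m+1)x_{A_m}=X^{-m}x_{C_m}=x_{B_m}\qquad\text{for }m\in\{1,N\}.$$
This is (7) with $y=Xx_{A_1}$ and $z=X^Nx_{A_N}$. So the moving items follow $(y,z)$.

Let $x_0\ge0$ describe the small fillers. By (6), every coefficient of $\Theta+x_0-\eta\mathbf 1$ is divisible by $W$. Each moving item contributes at most $2\kappa$ in absolute value to $\Theta$. These coefficients therefore have absolute value at most $2\kappa\nu+\eta n<W$, and so they vanish. Hence $\Theta\le\eta\mathbf 1$.

Finally, let $e=y-\Psi z$. By (8) and $\Phi z\ge0$, every coefficient of $(u_1-\rho)e$ is at most $\eta$. Suppose that $e\neq0$. Since $e(1)=K'-\Psi(1)K=0$, its smallest coefficient is $e[a]=-\mu$ for some $a$ and some $\mu\ge1$. Then
$$e[a-1]+e[a+1]-\rho e[a]\ \ge\ (\rho-2)\mu\ >\ \eta,$$
a contradiction. Thus $e=0$, and (8) gives $\Phi z=\Theta\le\eta\mathbf 1$. So $z$ satisfies (4). ∎

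It remains to prove that Dist-Avoid is hard. We first write the tableau of a computation, row after row, as a single word.

A *word system* consists of a finite alphabet $\Sigma$, distinct letters $\mathsf{in}$ and $\mathsf{out}$, a coloring $\chi:\Sigma\to\mathbb Z_3$, and relations $\mathcal H,\mathcal V\subseteq\Sigma^2$. Every pair $e=(e^-,e^+)$ in either relation must satisfy $\chi(e^+)=\chi(e^-)+1$. A word $w_0\cdots w_{K-1}$ is *$M$-legal* if:

- $w_0=\mathsf{in}$ and $w_{K-1}=\mathsf{out}$;
- $(w_a,w_{a+1})\in\mathcal H$ for all $a<K-1$;
- $(w_a,w_{a+M})\in\mathcal V$ for all $a<K-M$.

**Lemma 4.** *For every language $\mathcal L\in\mathrm{NE}$, there are a word system and a polynomial-time computable map $x\mapsto(M,K)$, with $4\le M<K\le2^{O(|x|)}$ and $M\equiv1\pmod 3$, such that $x\in\mathcal L$ if and only if there is an $M$-legal word of length $K$.*

*Proof.* Let $\bar x$ be the integer with binary expansion $1x$, and let $M=3\bar x^{\,c}+1$ for a sufficiently large constant $c$. Consider a nondeterministic one-tape machine started on the first cell of the tape $\vdash\sqcup^{M-2}\dashv$. It counts the cells, recovers $x$ from $M$, and simulates the NE algorithm for $\mathcal L$. By the choice of $c$, it can do so without leaving the $M$ cells, and in fewer than $M^{c'}$ steps for a constant $c'\ge1$.

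We may assume that the first transition of the machine is unique. We may also assume that it accepts by restoring the initial tape contents, moving to the last cell, and repeating a single *accepting transition* that changes nothing. Put $K=M^{c'+1}$.

Represent a configuration, together with the transition taken from it, by a row of $M$ *entries*. The entry of the scanned cell is that transition, which records the state and the scanned symbol. Every other entry is a tape symbol.

A letter of $\Sigma$ consists of a left, a middle, and a right entry, a *phase* in $\{0,1,2\}$, and a color. Either the left or the right entry may be replaced by $\bot$, in which case the letter is *opening* or *closing*, respectively. In phase 0, the middle entry must be the first transition if the letter is opening, $\dashv$ if it is closing, and $\sqcup$ otherwise. A pair of letters *advances the phase* if its phases are $h$ and $\min\{h+1,2\}$ for some $h$.

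Subject to the rule on colors, a pair belongs to $\mathcal H$ in two cases:

- the first letter is closing, the second is opening, and the phase advances; or
- the phases are equal, and the middle and right entries of the first letter are the left and middle entries of the second.

Subject to the same rule, a pair belongs to $\mathcal V$ if all of the following hold:

- the phase advances;
- both letters are opening or neither is;
- the middle entry of the second letter can result from the three entries of the first in one step. That is, it carries the correct tape symbol, it is a transition exactly when the head is now on this cell, and in that case it starts from the new state.

Let $\mathsf{in}$ have entries $(\bot,\text{first transition},\sqcup)$, phase 0, and color 0. Let $\mathsf{out}$ have entries $(\sqcup,\text{accepting transition},\bot)$, phase 2, and color 0.

An accepting computation, extended to $M^{c'}$ rows, gives an $M$-legal word in which position $a$ has color $a\bmod 3$. Here we use $M\equiv K\equiv1\pmod3$.

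Conversely, take an $M$-legal word. By $\mathcal V$, the letter $w_M$ is opening and has phase 1. By $\mathcal H$, the phase advances at every opening letter, so none of $w_1,\dots,w_{M-1}$ is opening. By $\mathcal V$ again, the opening letters are exactly those at multiples of $M$. The word thus splits into rows of length $M$ with consistent neighboring entries. The first row is the initial configuration, each row follows from the previous one, and the last row is accepting. ∎

We now encode each letter as a small offset from an evenly spaced sequence of points.

**Lemma 5.** *For every word system, there are sets $D_0$ and $D_1$ with the following property. Given $4\le M<K$ with $M\equiv1\pmod3$, one can compute in polynomial time $N,U=O(K)$ such that $(N,K,U)$ is a yes-instance of Dist-Avoid$(D_0,D_1)$ if and only if there is an $M$-legal word of length $K$.*

*Proof.* Let $\sigma$ assign distinct powers of 10 to the letters, with the largest going to $\mathsf{in}$ and the smallest to $\mathsf{out}$. An integer combination of these values with coefficients between $-9$ and $9$ vanishes only if all its coefficients do. We call this property *independence*.

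For $e\in\Sigma^2$, let $\partial e=\sigma(e^+)-\sigma(e^-)$. Put
$$\Delta=\sigma(\mathsf{in})-\sigma(\mathsf{out}),\qquad L=10\Delta,\qquad N=ML,\qquad U=(K-1)L-\Delta,$$
and note that $|\partial e|\le\Delta$ for every pair $e$. Define the two sets as follows.

- $D_0$ contains all integers in $[1,3L+3\Delta]$, except $L+\partial e$ for $e\in\mathcal H$, and except $2L+\partial e$ and $3L+\partial e$ for $e\in\Sigma^2$.
- $D_1$ contains all integers in $[1,2\Delta]$, except $|\partial e|$ for $e\in\mathcal V$.

Both sets are non-empty, $N\ge4L>\max D_0+\max D_1$, and $U\ge2K$.

First, let $w$ be an $M$-legal word, and set $z_a=aL+\sigma(w_a)-\sigma(w_0)$. These $K$ points increase from $0$ to $U$, and
$$z_{a+i}-z_a=iL+\partial(w_a,w_{a+i}).\tag{9}$$
This distance is not in $D_0$: it is one of the exceptions if $i\le3$, and it is too large if $i\ge4$. It is within $2\Delta$ of $N$ only if $i=M$, and then it equals $N+\partial e$ with $e\in\mathcal V$. So the points avoid $D$.

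For the reverse direction, let $z_0<\dots<z_{K-1}$ be a solution. A gap between consecutive points is either *short*, equal to $L+\partial e$ for some $e\in\mathcal H$, or *long*, at least $2L-\Delta$. By independence, a short gap determines its pair $e$.

Consider consecutive short gaps with pairs $e$ and $f$. Their sum is within $2\Delta$ of $2L$, so $\partial e+\partial f=\partial h$ for some pair $h$. By independence, two terms on the left must cancel. Hence either $e^+=f^-$, which we call a *forward link*, or $e^-=f^+$, which we call a *backward link*. The colors prevent both from holding at once.

Now consider three consecutive short gaps with pairs $e$, $f$, and $\hat e$. Their sum is within $3\Delta$ of $3L$, so $\partial e+\partial f+\partial\hat e=\partial h$ for some pair $h$. We claim that the two links are of the same kind.

- If the first link is forward and the second backward, then $e^+=f^-=\hat e^+$. The sum is $\sigma(f^+)+\sigma(f^-)-\sigma(e^-)-\sigma(\hat e^-)$, where $e^-$ and $\hat e^-$ have the color that does not occur in $f$.
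- If the first link is backward and the second forward, then $e^-=f^+=\hat e^-$. The sum is $\sigma(e^+)+\sigma(\hat e^+)-\sigma(f^+)-\sigma(f^-)$, where $e^+$ and $\hat e^+$ have the color that does not occur in $f$.

In both cases nothing further cancels. By independence, the sum cannot equal $\partial h$, which proves the claim.

Consequently, the length of a run of $i$ short gaps telescopes, and is at least $iL-\Delta$. If there are $b$ long gaps, then there are at most $b+1$ maximal runs. Therefore,
$$U\ \ge\ z_{K-1}-z_0\ \ge\ (K-1-b)L-(b+1)\Delta+b(2L-\Delta)\ =\ U+b(L-2\Delta).$$
Hence $b=0$, and all links are of the same kind. Replacing each point $z$ by $U-z$ if necessary, we may assume that they are all forward.

The gaps then spell a word $w$ that respects $\mathcal H$ and satisfies (9). Since $z_{K-1}-z_0\le U$, we have $\sigma(w_{K-1})-\sigma(w_0)\le-\Delta$. So $w_0=\mathsf{in}$ and $w_{K-1}=\mathsf{out}$.

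Lastly, let $f=(w_a,w_{a+M})$. As $M\equiv1\pmod 3$, this pair raises the color by one, and so $\partial f\ne0$. The distance $N+\partial f$ is not in $D$, so $\partial f=\pm\partial e$ for some $e\in\mathcal V$. By independence, $f$ is $e$ or its reverse. The reverse lowers the color, so $f\in\mathcal V$. ∎

Together, these lemmas give our first main contribution.

**Theorem 1.** *For every language $\mathcal L\in\mathrm{NE}$, there is a polynomial-time reduction from $\mathcal L$ to compactly encoded basic instances of SL-Makespan with at most ten client types, in which $J$, $k$, and all times are at most $2^{O(|x|)}$ on input $x$.*

*Consequently, under the compact encoding, SL-Makespan and GenSL-Makespan are NEXP-complete, and hence not in NP, even on basic instances with at most ten types. The same holds without preemption, and for $F2\mid\ell_j\mid C_{\max}$ with at most ten job types.*

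*Proof.* Apply Lemmas 4, 5, 3, and 2 in this order. The word system, and therefore $D_0$ and $D_1$, depend only on $\mathcal L$. Each of the last three steps increases the numbers only polynomially. This proves the first statement, also for the variants covered by Lemma 2. NEXP-hardness follows by padding.

For membership, a compact instance $\iota$ has at most $2^{|\iota|}$ clients. We can guess an assignment and checkpoints, and verify them by Lemma 1, in time $2^{O(|\iota|)}$. For the other variants, we guess the start times. So all these problems lie in NE, which is contained in NEXP. Finally, no NEXP-hard problem is in NP, since NP ≠ NEXP. ∎

The theorem relies on helper tasks of different lengths. Consider a basic instance in which every $p_j$ is 1, which is the strongly NP-hard case of [1, Thm. 2], and let $k\ge2J$. As in Lemma 2, we may put the T2s in the first $J$ slots and the T4s in the last $J$. A schedule is then a perfect matching between these slots. Each edge is labeled by a type whose delay it accommodates, and each label is used a prescribed number of times.

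Giving the $i$-th label weight $(J+1)^i$ turns this into an exact-weight perfect matching problem. For fixed $\tau$, the weights are polynomially bounded, so this case is solvable in randomized time polynomial in the standard encoding [22].

## IV. GenSL-Makespan: Exact Complexity and Approximability with Few Types

In this section, we turn to the standard encoding, where an algorithm may spend time polynomial in $J$. Theorem 1 already gives a conditional lower bound there. To show that its condition is also necessary, we need to shrink the numbers in an instance.

We use the following theorem of Frank and Tardos [23]. Given $v\in\mathbb Q^d$ and a positive integer $B$, one can compute in polynomial time a vector $\bar v\in\mathbb Z^d$ with $\|\bar v\|_\infty\le2^{4d^3}B^{d(d+2)}$, such that $b\cdot v$ and $b\cdot\bar v$ have the same sign for every $b\in\mathbb Z^d$ with $\|b\|_1<B$.

**Lemma 6.** *Consider the question of whether one helper can schedule at most $J$ given clients, of at most $\tau$ types, with makespan at most $k$. In time polynomial in the standard encoding, it can be transformed into an equivalent single-helper instance of SL-Makespan whose compact encoding has $O(\tau^4+\tau^3\log J)$ bits.*

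*Proof.* Let $v$ list $k$ and the five times of each type, so that it has at most $5\tau+1$ entries. By Lemma 1, the answer is yes if and only if we can choose a pair $(o,o')$ in every set $A$ so that the resulting inequalities (1) have an integer solution in the checkpoints.

Fix such a choice, and introduce a variable $t_0$ for time zero. Each inequality has the form $t_{j'}-t_j\ge b\cdot v$, where the integer vector $b$ does not depend on $v$ and $\|b\|_1\le2J+3$. Such a system of difference constraints has an integer solution if and only if no simple cycle of constraints, including a loop, has a positive sum of right-hand sides.

A simple cycle contains at most $J+1$ constraints. So, for given multiplicities, the answer depends only on the signs of $b\cdot v$ for integer vectors with $\|b\|_1\le(J+1)(2J+3)$.

Apply the Frank–Tardos theorem with $B=(J+1)(2J+3)+1$, and replace $v$ by $\bar v$. This preserves the sign of each entry, as well as the answer. Each of the $O(\tau)$ entries now has $O(\tau^3+\tau^2\log J)$ bits. ∎

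To handle many helpers, we describe a set of clients by its *count vector*, which lists how many clients of each type it contains. There are at most $(J+1)^\tau$ such vectors. Suppose that each helper has a known set of *admissible* vectors. By computing the reachable sums one helper at a time, we can decide whether one admissible vector per helper adds up to the whole instance, and find such vectors. This dynamic program uses $O(I(J+1)^{2\tau})$ vector additions.

We can now prove our second main contribution.

**Theorem 2.** *Under the standard encoding, the following statements are equivalent.*

1. *E = NE.*
2. *GenSL-Makespan can be decided in time $2^{O(\tau^4)}J^{O(\tau^3)}|\iota|^{O(1)}$.*
3. *SL-Makespan can be decided in polynomial time on basic instances with at most ten client types and all numbers in unary.*

*In particular, for each fixed bound of at least ten on the number of types, either problem is in P if and only if E = NE.*

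*Proof.* Assume (1). Compactly encoded SL-Makespan is in NE by the proof of Theorem 1, and hence in E. By Lemma 6, we can then decide in time $2^{O(\tau^4)}J^{O(\tau^3)}+|\iota|^{O(1)}$ whether a given helper can schedule a given count vector by time $k$. Call the vector admissible for that helper if this is so, it uses only adjacent types, and it fits in the helper's memory. The dynamic program now gives (2).

Clearly, (2) implies (3).

Assume (3), and let $\mathcal L\in\mathrm{NE}$. On input $x$, build the instance of Theorem 1, and write it out client by client with all numbers in unary. Its length is $2^{O(|x|)}$, so the algorithm of (3) decides it in time $2^{O(|x|)}$. Hence $\mathcal L\in\mathrm E$, which proves (1). ∎

The next theorem explains why the usual route to such a lower bound, a proof of NP-hardness, is not available for one helper.

**Theorem 3.** *Fix $\tau$, and consider GenSL-Makespan in the standard encoding with one helper and at most $\tau$ client types. Unless P = NP, this problem is not NP-hard under polynomial-time many-one reductions. If $\tau\ge10$ and E ≠ NE, then it is in NP, but it is neither in P nor NP-complete.*

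*Proof.* Map an instance to the empty string if assigning all clients to the helper is infeasible. Otherwise, map it to $1^J0$ followed by the compact instance of Lemma 6, which has $O(\log J)$ bits. The image of an instance determines its answer. So this map reduces the problem to the set of images of yes-instances.

That set is sparse, i.e., it has polynomially many strings of each length. By Mahaney's theorem [24], no sparse set is NP-hard under polynomial-time many-one reductions unless P = NP. This proves the first claim.

The problem is in NP by Lemma 1. The second claim now follows from Theorem 2, since E ≠ NE implies P ≠ NP. ∎

With unboundedly many types, GenSL-Makespan cannot be approximated in polynomial time within any factor unless P = NP [1]. With few types, it can be approximated arbitrarily well.

**Theorem 4.** *For every $\varepsilon>0$, one can either report that an instance $\iota$ of GenSL-Makespan has no feasible assignment, or find a feasible assignment and a preemptive schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$. For computable functions $f$ and $f'$, this takes time*

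1. *$f(\tau,\varepsilon)\,(J+1)^{2\tau}\,|\iota|^{O(1)}$ under the standard encoding, and*
2. *$f'(\tau,I,\varepsilon)\,|\iota|^{O(1)}$ under the compact encoding, where the output lists how many clients of each type use each helper and checkpoint.*

*Unless E = NE, there is no fully polynomial approximation scheme, even for basic instances with at most ten types in the standard encoding.*

*Proof.* Let $\gamma=\lceil3/\varepsilon\rceil$. For an integer $k\ge0$, put
$$h=\max\{1,\lfloor k/\gamma^2\rfloor\},\qquad k'=k+\lfloor3k/\gamma\rfloor .$$
We claim that if a helper has checkpoints $t_j$ valid for $k$, then it has checkpoints valid for $k'$ that are all multiples of $h$. This is clear if $k<\gamma^2$, so assume otherwise.

Let $t'_j$ be the least multiple of $h$ that is at least $(1+1/\gamma)t_j+\gamma h$. The increase $\theta_j=t'_j-t_j$ satisfies
$$t_j/\gamma+\gamma h\ \le\ \theta_j\ <\ t_j/\gamma+\gamma h+h .$$
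Since $0\le t_j\le k$ and $\theta_j$ is an integer, we have $\gamma h\le\theta_j\le k'-k$.

Take a set $A$ of tasks, and a pair $(o,o')$ satisfying (1) for the old windows. There are three cases.

- If $o$ is a T2, then its left endpoint does not move. No right endpoint decreases, so the pair still satisfies (1).
- If $o'$ is a T4, then its right endpoint grows by $k'-k$. No left endpoint grows by more, so the pair still satisfies (1).
- Otherwise, $o$ is the T4 of a client $j$ and $o'$ is the T2 of a client $j'$, so $\mathrm{len}(A)\le t_{j'}-t_j$. If $t_{j'}-t_j\ge\gamma h$, then $\theta_{j'}\ge\theta_j$, and the pair still satisfies (1). If not, then $\mathrm{len}(A)<\gamma h\le t'_{j'}-r_{j'}$, and the pair $(o',o')$ satisfies (1).

This proves the claim.

There are $O(\gamma^2)$ multiples of $h$ in $[0,k']$. For each helper, introduce a non-negative integer variable for every adjacent type and every such checkpoint that makes both windows of the type non-empty. The variable counts the clients of that type that use that helper and checkpoint.

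The windows at one helper have $O(\tau\gamma^2)$ possible endpoints. Validity says that, for any two of these endpoints $a\le b$, the tasks with windows inside $[a,b]$ have total length at most $b-a$. These constraints are linear in the variables, and so is the memory constraint. Lenstra's algorithm [25] solves an integer linear program in polynomial time, up to a factor that depends only on the number of variables.

For (1), we use this program to decide which count vectors are admissible for each helper, and then run the dynamic program. For (2), we combine the programs of all helpers into one with $O(I\tau\gamma^2)$ variables, and require each type to appear with its multiplicity.

In both cases, we obtain a test that succeeds for every $k\ge\mathrm{OPT}$. Whenever it succeeds, Lemma 1 gives a schedule of makespan at most $(1+\varepsilon)k$. If a feasible assignment exists, then OPT is at most the sum of all times over all clients and helpers. Binary search up to this bound either detects infeasibility or finds a successful $k\le\mathrm{OPT}$.

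Finally, a fully polynomial scheme run with $\varepsilon=1/(2k)$ would decide whether $\mathrm{OPT}\le k$. This takes polynomial time when the numbers are in unary, so Theorem 2 would give E = NE. ∎

## V. Conclusion and Future Work

We studied makespan minimization in SL when the clients come in few types. With binary multiplicities, one helper and ten types make the problem NEXP-complete. With explicitly listed clients and any fixed bound of at least ten types, polynomial-time solvability is equivalent to E = NE. In both settings, the hardness arises from ordering the tasks of a single helper around the clients' delays. Nevertheless, with explicitly listed clients and preemption, any fixed number of types gives a PTAS, even under memory capacities.

Several questions remain. We do not know whether ten is the smallest number of types for which these lower bounds hold. Also, the task lengths in our instances grow polynomially with the number of clients. Since basic instances with unit lengths reduce to exact-weight matching, it would be interesting to settle the case where both the number of types and the helper task lengths are bounded by constants. Finally, Lemma 3 makes no reference to SL, and it may give similar lower bounds for other high-multiplicity problems in which two distant parts of a solution must use the same items.
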